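# WHY THE SQUARE ROOT? EXACT NOISE CONDITIONS FOR THE ADJUSTMENT FUNCTION OF ADA+

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ADA+ framework divides the learning rate by a function $\Phi$ of past gradient magnitudes. Its default, the square root of ADAPLUS, was chosen on empirical grounds. We ask whether anything distinguishes this choice, and find that it is the growth rate that tolerates the heaviest noise. For differentiable convex objectives on boxes, we give a necessary and sufficient condition on $\Phi$ and the noise law for almost sure convergence of the last iterate's objective value. With learning rate $\alpha/\sqrt t$, ADAPLUS needs only a finite mean, while every other power needs more. An exact integral test identifies all admissible functions with this property: $\sqrt v(\log v)^b$ passes precisely when $0\le b\le 3/2$. On general convex sets the answer changes. There the critical moment of ADAPLUS is $3/2$, and the best possible one is $4/3$, attained by the power $2/3$.

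## 1 INTRODUCTION

The ADA+ paper (Anonymous) describes several optimizers through one adjustment function $\Phi$. It is constant for SGD with momentum (SGDM), linear for AMSGRAD (Reddi et al., 2018), and a small power for PADAM (Chen & Gu, 2018). That paper recommends $\Phi(v)=\sqrt{v+\Delta}$ and lists the logarithm, the hyperbolic tangent and other powers as alternatives. Its analysis assumes bounded gradients, so it cannot see how $\Phi$ grows.

For non-adaptive steps, the effect of heavy tails is well studied. Nguyen et al. (2026) prove almost sure convergence of stochastic approximation with steps $t^{-\gamma}$ under conditional $q$-th moment bounds, $q>1$, when $1/q<\gamma\le1$. This range is sharp for their noise class, which is larger than ours. Ou et al. (2026) find nearly tight almost sure rates for the last iterate of convex SGD under second moments. Their lower bounds for predictable scalar steps play progress against rare shocks, as ours do.

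For adaptive steps, Yang et al. (2023) showed that the running maximum can make the norm version of AMSGRAD very slow under unbounded noise. That mechanism lies behind our condition (B). Liu (2025) analyzes gradient descent and ADAGRAD on bounded convex sets for $q>1$. For nonconvex objectives and averaged gradients, Liu (2026), Jin et al. (2026) and Jiang (2027) study ADAGRAD and ADAM, and the last two find a threshold at $q=6/5$. These works treat particular algorithms and assume a moment of order greater than one.

In this work $\Phi$ is the unknown, and we go down to the first moment, the least under which an unbiased gradient is defined. To our knowledge, neither an exact criterion for $\Phi$ nor last-iterate convergence of an AMSGRAD-type method under a finite mean was known. The main difficulty is that the step sizes of different coordinates can have unbounded ratios. Classical asynchronous theory assumes comparable speeds (Borkar, 1998) or contraction and monotonicity properties (Tsitsiklis, 1994). Lemma 4 shows that differentiable convex objectives on boxes need neither.

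## 2 PRELIMINARIES AND MOTIVATIONS

### 2.1 NOTATIONS

We call $\Phi:[0,\infty)\to(0,\infty)$ **admissible** if $\Phi(v)$ and $\psi(v)=v/\Phi(v)$ are both nondecreasing. This includes every positive nondecreasing concave function. For $\lambda\ge1$ and $L\ge0$, admissibility gives
$$\Phi(\lambda v)\le\lambda\Phi(v),\qquad \Phi(v+L)\le C_L\Phi(v).\tag{2.1}$$

Throughout, $G\ge0$ is a random variable with $\mathbb EG<\infty$. A **problem with envelope $G$** consists of a compact convex set $\mathcal X\subset\mathbb R^d$, a point $\theta_1\in\mathcal X$, a convex function $F:\mathbb R^d\to\mathbb R$, and stochastic gradients $g_t$ adapted to a filtration $(\mathcal F_t)$, with
$$h_t:=\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial F(\theta_t),\qquad \|g_t-h_t\|_\infty\le G_t .$$
Here $G_t$ is an $\mathcal F_t$-measurable copy of $G$, independent of $\mathcal F_{t-1}$. The noise may be asymmetric and may depend on the whole past. In a **box problem**, $\mathcal X$ is a product of intervals and $F$ is differentiable. A method **converges** if $F(\theta_t)\to F^*:=\min_{\mathcal X}F$ almost surely.

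Put $G_t^*=\max_{s\le t}G_s$, $G_0^*=0$, and
$$Q(x)=\inf\{v\ge0:\mathbb P(G>v)\le1/x\},\qquad x\ge1 .$$
If $U$ is uniform on $(0,1)$, then $Q(1/U)$ has the law of $G$. Positive constants $c,C$ may change from line to line.

### 2.2 MOTIVATIONS

A heuristic suggests the answer. For tail index $q$, the largest gradient up to time $t$ is about $t^{1/q}$. Take learning rate $t^{-1/2}$ and $\Phi(v)\approx v^r$. That gradient causes a *jump* of size $t^{-1/2+(1-r)/q}$. It also lowers later step sizes to $t^{-1/2-r/q}$, and the method *freezes* if these are summable.

- **Constant function (SGDM).** It never freezes, but jumps persist when $q<2$.
- **Linear function (AMSGRAD).** Jumps vanish, but it freezes when $q<2$.
- **Fourth root (PADAM).** Jumps persist when $q<3/2$.
- **Square root (ADAPLUS).** Both failures begin at $q=1$.

## 3 THE FRAMEWORK

### 3.1 GENERIC FRAMEWORK

Fix an admissible $\Phi$ and any $\alpha,p>0$, $\gamma\in(0,1]$ and $\beta_1,\beta_2\in[0,1)$. Let $\alpha_t=\alpha t^{-\gamma}$ and $m_0=v_0=\hat v_0=0$. With coordinatewise operations, the iteration is
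$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)|g_t|^p,\\
\hat v_t&=\max(\hat v_{t-1},v_t), & \eta_t&=\alpha_t/\Phi(\hat v_t^{1/p}),\\
\theta_{t+1}&=\arg\min_{\theta\in\mathcal X}\Big\{\langle m_t,\theta\rangle+\tfrac12\|\theta-\theta_t\|_t^2\Big\},\quad & \|x\|_t^2&=\sum_i x_i^2/\eta_{t,i}.
\end{aligned}\tag{3.1}
$$
This is the ADA+ framework with the running maximum switched on, and with the projection of that paper's Algorithm 2 and Appendix A. ADAPLUS is the case $p=1$, $\Phi(v)=\sqrt{v+\Delta}$, $\Delta>0$.

### 3.2 BASIC ESTIMATES

Let $M_{t,i}=\max_{s\le t}|g_{s,i}|$ and $\kappa=(1-\beta_2)^{1/p}$, so that $\kappa M_{t,i}\le\hat v_{t,i}^{1/p}\le M_{t,i}$. Each $\eta_{t,i}$ is nonincreasing in $t$, and
$$|m_{t,i}|\le M_{t,i},\qquad \frac{\alpha_t}{\Phi(M_{t,i})}\le\eta_{t,i}\le\frac{\alpha_t}{\kappa\,\Phi(M_{t,i})}.\tag{3.2}$$

The subgradients of $F$ on $\mathcal X$ are bounded by some $L$. By (2.1), the hypotheses of our convergence results survive replacing $G$ by $G+L$. When proving convergence we therefore assume
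$$\|g_t\|_\infty\le G_t.\tag{3.3}$$

## 4 CONVERGENCE ANALYSIS

The first theorem settles box problems for each $\Phi$ and each envelope.

**Theorem 1.** *Iteration (3.1) converges on every box problem with envelope $G$ if and only if*
$$\text{(A)}\quad \mathbb E\Big[\big(G/\Phi(G)\big)^{1/\gamma}\Big]<\infty\qquad\text{and}\qquad\text{(B)}\quad I:=\int_1^\infty\frac{dx}{x^\gamma\,\Phi(Q(x))}=\infty .$$
*If either condition fails, convergence fails on a one-dimensional problem with i.i.d. symmetric additive noise.*

In particular, $\alpha,\beta_1,\beta_2$ and $p$ play no role. The second theorem describes the functions that handle a whole moment class.

**Theorem 2.** *Let $q\ge1$. Iteration (3.1) converges on every box problem with $\mathbb EG^q<\infty$ if and only if*
$$\inf_{v\ge1}\frac{\Phi(v)}{v^{1-\gamma q}}>0\qquad\text{and}\qquad\int_1^\infty\Big(\frac{v^{q(1-\gamma)}}{\Phi(v)}\Big)^{\frac1{2-\gamma}}\frac{dv}{v}=\infty.\tag{4.1}$$

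On other convex sets, the projection can pass a shock from a heavily damped coordinate to a lightly damped one. In effect, this replaces $\Phi$ by $\sqrt\Phi$ in (A).

**Theorem 3.** *(a) Suppose that (B) holds and that, for some $\delta>0$,*
$$\mathbb EG^{1+\delta}<\infty,\qquad \mathbb E\Big[\big(G/\sqrt{\Phi(G)}\big)^{1/\gamma+\delta}\Big]<\infty .\tag{4.2}$$
*Then (3.1) converges on every problem with envelope $G$, including nonsmooth ones.*

*(b) Suppose that $\mathbb E[(G/\Phi(G)^\omega)^{1/\gamma}]=\infty$ for some $\omega\in(1/2,1)$. Then some problem in $\mathbb R^3$ with envelope $G$ and linear $F$ has $F(\theta_t)>F^*+1/2$ infinitely often, almost surely.*

For the schedule analyzed in the ADA+ paper, we obtain two corollaries. All proofs are in Appendix A.

**Corollary 1.** *Let $\gamma=1/2$. Iteration (3.1) converges on every box problem with $\mathbb EG<\infty$ if and only if*
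$$\inf_{v\ge1}\frac{\Phi(v)}{\sqrt v}>0\qquad\text{and}\qquad\int_1^\infty\frac{dv}{(v\,\Phi(v))^{2/3}}=\infty .$$
*Among powers, only the square root qualifies. An admissible function of order $\sqrt v(\log v)^b$ at infinity qualifies exactly when $0\le b\le3/2$.*

**Corollary 2.** *Let $\gamma=1/2$, $q\ge1$ and $\Phi(v)=(v+\Delta)^r$ with $r\in[0,1]$. Consider all envelopes with $\mathbb EG^q<\infty$.*

1. *Convergence holds on all box problems if and only if $q\ge2\max(r,1-r)$.*
2. *Convergence holds on all problems if $q>2-r$ and $q\ge2r$. It fails on some problem if $q<\max(2-r,2r)$.*

*Moreover, when $q<4/3$, no admissible $\Phi$ gives convergence on all problems.*

## 5 COMPARISON OF ADJUSTMENT FUNCTIONS

Table 1 lists the critical moments from Corollary 2. Every function carries a positive offset.

Table 1: Critical moment $q$ for $\alpha_t=\alpha/\sqrt t$.

| Method | Power $r$ | Box problems | All problems |
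|---|---|---|---|
| SGDM | 0 | 2 | 2 |
| PADAM | 1/4 | 3/2 | 7/4 |
| ADAPLUS | 1/2 | **1** | 3/2 |
| Two-thirds power | 2/3 | 4/3 | **4/3** |
| AMSGRAD | 1 | 2 | 2 |

Theorem 1 also decides the other alternatives suggested in the ADA+ paper. On box problems, $\Delta+\tanh v$ needs exactly $\mathbb EG^2<\infty$, and $\log(e+v)$ needs exactly $\mathbb E[G^2/\log^2(e+G)]<\infty$. In both cases (B) is automatic, because $Q(x)\le x\,\mathbb EG$.

## 6 FUTURE WORK

1. **The boundary on general sets.** Corollary 2 leaves the endpoint $q=2-r$ undecided for $r\le2/3$. The example in Theorem 3(b) also uses history-dependent noise, and i.i.d. additive noise might allow a smaller threshold.
2. **Other settings.** Our results are asymptotic. They use convexity, a compact domain and the running maximum.

## 7 CONCLUSION

The growth of $\Phi$ determines which noise the ADA+ framework can survive. The contributions are as follows.

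- **An exact criterion.** Conditions (A) and (B) characterize convergence on box problems for every admissible $\Phi$ and every integrable envelope.
- **A reason for the square root.** With learning rate $\alpha/\sqrt t$, it is the only power for which a finite mean suffices on these problems.
- **The role of the domain.** On general convex sets the best power is $2/3$, and no admissible function improves its critical moment $4/3$.

## REFERENCES

- A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.
- Anonymous. ADA+: A generic framework with more adaptive explicit adjustment for learning rate. Manuscript.
- V. Borkar. Asynchronous stochastic approximations. SIAM J. Control Optim., 1998.
- J. Chen and Q. Gu. Closing the generalization gap of adaptive gradient methods in training deep neural networks. arXiv:1806.06763, 2018.
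- W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2027.
- R. Jin, H. Zhou, X. Bai and Z. Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.
- Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. Preprint, 2025.
- Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.
- H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.
- W. Ou, A. Paudice and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.
- S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
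- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
- J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. Machine Learning, 1994.
- J. Yang, X. Li, I. Fatkhullin and N. He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.

## A PROOF OF CONVERGENCE AND NON-CONVERGENCE

We repeatedly use a consequence of the two Borel–Cantelli lemmas. For i.i.d. $Y_t\ge0$ and $s>0$, almost surely,
$$\limsup_{t}\,t^{-s}Y_t=\begin{cases}0&\text{if }\mathbb EY_1^{1/s}<\infty,\\ \infty&\text{otherwise.}\end{cases}\tag{A.1}$$
In the first case, also $\max_{j\le t}Y_j=o(t^s)$.

### A.1 PROOF OF THEOREM 1

Under (A) and (B), Lemma 3 shows that the hypotheses of Lemma 4 hold almost surely. This proves sufficiency.

For necessity take $\mathcal X=[-D,D]$, $\theta_1=D$, $F(\theta)=\sqrt{1+\theta^2}$ and $g_t=F'(\theta_t)\pm G_t$, with independent fair signs. Then $|g_t|\le1+G_t$ and $G_t^*\le M_t+1$.

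Suppose (A) fails. By (A.1) and $\psi(G_t)\le\psi(M_t)+1/\Phi(0)$, the sequence $\alpha_t\psi(M_t)$ is almost surely unbounded. It decreases between record times of $|g_t|$, so it is unbounded along them. At a record time, $(1-\beta_1)M_t\le|m_t|+|m_{t-1}|$, and hence
$$\eta_t|m_t|+\eta_{t-1}|m_{t-1}|\ge(1-\beta_1)\alpha_t\psi(M_t).$$
Infinitely many unprojected steps are therefore longer than $2D$, and $|\theta_t|=D$ infinitely often.

Suppose (B) fails. Monotonicity of $\eta_t$, (2.1) and (3.2) give
$$\sum_t|\theta_{t+1}-\theta_t|\le\sum_t\eta_t|m_t|\le\sum_t\eta_t|g_t|\le C\sum_t\frac{1+G_t}{t^\gamma\,\Phi(G_{t-1}^*)} .$$
By independence and Lemma 1, the right side has a finite expectation $C'$ that does not depend on $D$. Thus $\mathbb P(\theta_t\to0)\le C'/D<1$ for large $D$. $\square$

### A.2 PROOF OF THEOREM 2

**Condition (A).** For a locally bounded measurable $f\ge0$,
$$\mathbb Ef(G)<\infty\text{ whenever }\mathbb EG^q<\infty\quad\Longleftrightarrow\quad\sup_{v\ge1}f(v)/v^q<\infty .\tag{A.2}$$
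Indeed, if the supremum is infinite, choose distinct $u_k\ge1$ with $f(u_k)\ge2^ku_k^q$ for $k\ge1$. Give $u_k$ mass $2^{-k}u_k^{-q}$ and put the remaining mass at zero. The converse is clear. Taking $f=\psi^{1/\gamma}$ yields the first condition in (4.1).

**Condition (B).** Put $s=1/(2-\gamma)$ and $J(v)=v^{q(1-\gamma)}/\Phi(v)$. We need two facts.

- If the ratios $u_{k+1}/u_k$ of a positive sequence lie in a compact subset of $(1,\infty)$, then by (2.1) the series $\sum_kJ(u_k)^s$ and the integral in (4.1) converge or diverge together.
- A positive summable sequence $(\epsilon_k)_{k\ge0}$ has the summable majorant $\bar\epsilon_k=\sum_j2^{-|j-k|/2}\epsilon_j$, whose consecutive ratios lie in $[2^{-1/2},2^{1/2}]$.

Suppose the integral diverges and $\mathbb EG^q=\int_1^\infty Q(x)^qx^{-2}dx<\infty$. Then $\epsilon_k=2^{-k}(1+Q(2^{k+1}))^q$ is summable. Let $u_k=(2^k\bar\epsilon_k)^{1/q}\ge Q(2^{k+1})$. Splitting $I$ dyadically,
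$$2I\ge\sum_k\frac{2^{k(1-\gamma)}}{\Phi(u_k)}=\sum_k\bar\epsilon_k^{\,\gamma-1}J(u_k).$$
Since $1-s=(1-\gamma)s$, Hölder's inequality gives
$$\infty=\sum_kJ(u_k)^s\le(2I)^s\Big(\sum_k\bar\epsilon_k\Big)^{1-s}.$$
So (B) holds.

Suppose instead that the integral converges. Let $u_k=2^{k/q}$ and $\epsilon_k=J(u_k)^s$, which is summable. Put $x_k=2^k/\bar\epsilon_k$, so that $\sqrt2\le x_{k+1}/x_k<3$. Define $G$ by setting, up to endpoints, $Q=u_k$ on $(x_k,x_{k+1})$ for all large $k$, and $Q=0$ before that. Then $\mathbb EG^q\le\sum_k2^k/x_k=\sum_k\bar\epsilon_k<\infty$, while
$$I\le C+3\sum_k\frac{x_k^{1-\gamma}}{\Phi(u_k)}=C+3\sum_k\bar\epsilon_k^{\,\gamma-1}\epsilon_k^{2-\gamma}\le C+3\sum_k\epsilon_k<\infty .$$
Theorem 1 completes the proof. $\square$

### A.3 PROOF OF THEOREM 3(a)

Call an integer window $[a,b)$ **steady** if $\eta_{a,i}\le(1+\frac1{4d})\eta_{b-1,i}$ for all $i$. Fix a sample path on which the conclusions of Lemmas 1 and 5 hold. Let $T$ be a large power of two, and let $\rho=T^{-c}$ be as in Lemma 5.

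**Step 1: the objective barely rises.** We claim that every steady window $[a,b)\subset[T,2T)$ satisfies
$$F(\theta_b)\le F(\theta_a)+C\sqrt\rho.\tag{A.3}$$
Following Shamir & Zhang (2013), we use earlier iterates as comparators. For $0\le n\le b-a$, let $\phi(n)=\min_{b-n\le t\le b}F(\theta_t)$, attained at $a'$. If $a'<b$, Lemma 5(ii) applies on $[a',b)$ with $u=\theta_{a'}$.

For $n\le T^\gamma$, it gives $\|\theta_b-\theta_{a'}\|_2^2\le CT^{-\gamma}\|\theta_b-\theta_{a'}\|_{a'}^2\le C\rho$. Hence $F(\theta_b)\le\phi(n)+C\sqrt\rho$.

For $n>T^\gamma$, let $n'=\lfloor n/2\rfloor$. Either $a'\ge b-n'$ and $\phi(n')=\phi(n)$, or the lemma gives $n'(\phi(n')-\phi(n))\le2\rho n$. In both cases $\phi(n')\le\phi(n)+6\rho$. Halving $O(\log T)$ times from $n=b-a$ proves (A.3).

By Lemma 5(i), each block $[T,2T)$ splits into $O(\log T)$ steady windows. The errors $C\sqrt\rho$ are therefore summable over all windows of all blocks. Subwindows of steady windows are steady, so $\sup_{t'\ge t}F(\theta_{t'})-F(\theta_t)\to0$. Thus $F(\theta_t)$ has a limit.

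**Step 2: the limit is optimal.** Suppose $F(\theta_t)\ge F^*+\epsilon$ for all large $t$, with $\epsilon>0$. Let $D$ be the Euclidean diameter of $\mathcal X$, let $\theta^*$ be a minimizer, and put $\lambda=\min(1,\epsilon/(2D^2))$. For a steady window $[a,b)$ of length $n$, set
$$\ell=\min\big(1,\,n\min_i\eta_{a,i}\big),\qquad u=\theta_a+\lambda\ell(\theta^*-\theta_a).$$
Then $F(u)\le F(\theta_a)-\lambda\ell\epsilon$ and $\|\theta_a-u\|_a^2\le n\lambda\ell\epsilon/2$. Either some iterate in the window has value below $F(u)$, or Lemma 5(ii) applies. In both cases,
$$\min_{a\le t<b}F(\theta_t)\le F(\theta_a)-\lambda\ell\epsilon/2+\rho(1+T^\gamma/n).$$
If $n\ge\sqrt\rho\,T^\gamma$, applying (A.3) from the minimizing time gives
$$F(\theta_b)\le F(\theta_a)-\lambda\ell\epsilon/2+C\sqrt\rho.\tag{A.4}$$
For smaller $n$ we have $\ell\le C\sqrt\rho$, and (A.4) follows directly from (A.3).

Finally, $n\min_i\eta_{a,i}\ge\sum_{t=a}^{b-1}\alpha_t/\Phi(G_t^*)$. By Lemma 1 the numbers $\ell$ have infinite sum over the windows. Summing (A.4) gives $F(\theta_t)\to-\infty$, a contradiction. $\square$

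### A.4 PROOF OF THEOREM 3(b)

Let $\lambda=1/\omega-1\in(0,1)$ and
$$\mathcal X=\{(x,y,z):0\le y,z\le1,\ |x|\le y^\lambda z^{1-\lambda}\},\qquad F=y+z,\qquad \theta_1=0 .$$
The set is convex, $F^*=0$, and the gradient is $h=(0,1,1)$. Since $\|\theta\|_1\le2F(\theta)$ on $\mathcal X$,
$$\langle w,\theta\rangle\ge\|\theta\|_1/4\qquad\text{for }\theta\in\mathcal X,\ \|w-h\|_\infty\le1/4.\tag{A.5}$$

Fix a large constant $\Lambda$. Call $t$ a *kick* if
$$\theta_t=0,\qquad\|m_{t-1}-h\|_\infty\le\tfrac14,\qquad G_t\ge1+\max_iM_{t-1,i},\qquad\alpha_tG_t\ge\Lambda\,\Phi(G_t)^\omega .$$
At a kick, set $g_t=h\pm G_t(1,1,0)$ with a fresh fair sign. Otherwise set $g_t=h$. This is a problem with envelope $G$. Write $\Phi_{t,i}=\Phi(\hat v_{t,i}^{1/p})$ and $|\theta|_t^2=\sum_i\Phi_{t,i}\theta_i^2$.

**There are infinitely many kicks.** On a path with finitely many, $m_t\to h$ and each $\Phi_{t,i}$ increases to a finite limit. For large $t$, the first-order condition for $\theta_{t+1}$, tested at $0$, and (A.5) give
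$$|\theta_{t+1}|_t^2\le|\theta_t|_t\,|\theta_{t+1}|_t-\alpha_t\|\theta_{t+1}\|_1/4 .$$
Hence $|\theta_{t+1}|_t\le(|\theta_t|_t-c\alpha_t)_+$. The differences $|\theta_t|_t-|\theta_t|_{t-1}\le C\sum_i(\Phi_{t,i}-\Phi_{t-1,i})$ are summable, while $\sum\alpha_t=\infty$. So $\theta_t$ reaches $0$ and stays there. But (A.1) almost surely supplies arbitrarily late times that meet the last two kick conditions, a contradiction.

The signs at the kicks are independent and fair, so infinitely many are positive.

**A positive kick forces $z>1/2$.** Put $A=(1-\beta_1)\alpha_tG_t$, $\varphi=\Phi(G_t)$ and $w=\beta_1m_{t-1}+(1-\beta_1)h$. Then $\theta_{t+1}=(x,y,z)$ minimizes
$$P(\theta)=A\langle(1,1,0),\theta\rangle+\alpha_t\langle w,\theta\rangle+\tfrac12|\theta|_t^2$$
over $\mathcal X$. We have $\|w-h\|_\infty\le1/4$, $\Phi_{t,i}\le2\varphi$ for all $i$, and $\Phi_{t,3}\le\Phi(1)$. As $\Lambda\to\infty$, both $A$ and $A^{1+\lambda}/\varphi$ tend to infinity, uniformly over kicks. The constants below do not depend on $\Lambda$.

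Suppose $z\le1/2$, and define $\nu\in(0,1)$ by $\nu^\lambda2^{1-\lambda}=1$. The point $(x,\nu y,2z)$ is feasible, and comparison with it gives
$$(1-\nu)Ay\le\alpha_tw_3z+\tfrac32\Phi(1)z^2\le C .$$
Hence $P(\theta_{t+1})\ge-A|x|\ge-Ay^\lambda\ge-CA^{1-\lambda}$.

On the other hand, $\tau(-1,\nu,2)$ is feasible for $0\le\tau\le1/2$, and its value is at most $-(1-\nu)A\tau+C\tau+C\varphi\tau^2$. Taking $\tau$ to be a small constant times $\min(1,A/\varphi)$ gives $P(\theta_{t+1})\le-cA\min(1,A/\varphi)$.

The two bounds imply $\min(A^\lambda,A^{1+\lambda}/\varphi)\le C$, which is false for large $\Lambda$. Thus $F(\theta_{t+1})\ge z>1/2$. $\square$

### A.5 PROOFS OF COROLLARIES 1 AND 2

Corollary 1 and the first item of Corollary 2 follow by substitution in (4.1).

For the second item, $q\ge2r$ gives (B) by Section A.2, and $q>2-r$ gives (4.2) for small $\delta$. If $q<2r$, convergence already fails on a box. If $q<2-r$, choose $\omega\in(1/2,1)$ with $2(1-r\omega)>q$. Apply Theorem 3(b) to an envelope with $\mathbb EG^q<\infty=\mathbb EG^{2(1-r\omega)}$.

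Finally, suppose an admissible $\Phi$ gives convergence on all problems with $\mathbb EG^q<\infty$. Theorem 3(b) and (A.2) imply $\Phi(v)\ge c_\omega v^{(2-q)/(2\omega)}$ for $v\ge1$ and every $\omega\in(1/2,1)$. If $q<4/3$, this exponent exceeds $q/2$ for $\omega$ near $1/2$. The integral in (4.1) then converges, contradicting Theorem 2. $\square$

## B AUXILIARY LEMMAS

Given a level $K$, write $g_t'=g_t\mathbf 1\{G_t\le K\}$ and $g_t''=g_t-g_t'$. Let $m_t',m_t''$ be their momentum averages, so that $m_t=m_t'+m_t''$. As in Alacaoglu et al. (2020), we handle constant momentum through
$$m_t'-g_t'=\frac{\beta_1}{1-\beta_1}(m_{t-1}'-m_t').\tag{B.1}$$

### B.1 PROOF OF LEMMA 1

**Lemma 1.** *Let $S=\sum_{t\ge1}t^{-\gamma}/\Phi(G_t^*)$. Then $\mathbb ES\le I$. If $I=\infty$, then $S=\infty$ almost surely.*

*Proof.* Realize $G_t=Q(1/U_t)$ with independent uniform $U_t$. Put $R_t=\max_{j\le t}1/U_j$ and $w(x)=1/\Phi(Q(x))$, a nonincreasing function. Then $S=\sum_tt^{-\gamma}w(R_t)$ and
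$$\mathbb ES=\int_1^\infty\frac{w(x)}x\sum_{t\ge1}t^{1-\gamma}\frac{(1-1/x)^{t-1}}x\,dx\le\int_1^\infty w(x)x^{-\gamma}dx=I,$$
by Jensen's inequality for the geometric law of mean $x$.

The converse uses the standard argument behind Jeulin's lemma. If $\mathbb P(S<\infty)>0$, choose $N$ and $L\ge2$ with $\mathbb P(S\le N)\ge2/L$. Since $\mathbb P(R_t>Lt)\le1/L$,
$$N\ge\mathbb E[S;\,S\le N]\ge\frac1L\sum_tt^{-\gamma}w(Lt).$$
Therefore $I<\infty$. $\square$

### B.2 PROOF OF LEMMA 2

**Lemma 2.** *Let $e_t\ge0$ be $\mathcal F_{t-1}$-measurable, with $\sum e_t=\infty$ almost surely. Let $y_t$ be adapted, and suppose that for constants $L>0$ and $s\ge2$,*
$$\mathbb E[y_t\mid\mathcal F_{t-1}]\le-e_t,\qquad\mathbb E[|y_t|\mid\mathcal F_{t-1}]\le Le_t,\qquad\sum_t\mathbb E|y_t|^s<\infty .$$
*Then $W_b:=\max_{a\le b}\big(\sum_{t=a}^by_t\big)_+\to0$ almost surely.*

*Proof.* We have Lindley's recursion $W_t=(W_{t-1}+y_t)_+$. For $w\ge0$, Taylor's formula gives
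$$(w+y)_+^s\le w^s+sw^{s-1}y+C(w^{s-2}y^2+|y|^s)\le w^s+sw^{s-1}\Big(y+\frac{|y|}{2L}\Big)+C'|y|^s .$$
The last step separates the cases $|y|\le cw$ and $|y|>cw$, for a small $c$. Consequently,
$$\mathbb E[W_t^s\mid\mathcal F_{t-1}]\le W_{t-1}^s-\tfrac s2e_tW_{t-1}^{s-1}+C'\,\mathbb E[|y_t|^s\mid\mathcal F_{t-1}].$$

We apply the theorem of Robbins & Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-A_t+B_t$ with $\sum B_t<\infty$ almost surely, then almost surely $V_t$ has a finite limit and $\sum A_t<\infty$. So $W_t$ converges and $\sum e_tW_{t-1}^{s-1}<\infty$. The limit must be zero. $\square$

### B.3 PROOF OF LEMMA 3

**Lemma 3.** *Assume (3.3), (A) and (B). Almost surely, for every coordinate $i$:*

1. *$\sum_t\eta_{t,i}=\infty$ and $\eta_{t,i}m_{t,i}\to0$.*
2. *For every $\epsilon>0$, all large $a$ and all $b\ge a$,*
$$\Big|\sum_{t=a}^b\eta_{t,i}(m_{t,i}-h_{t,i})\Big|\le\epsilon\Big(1+\sum_{t=a}^b\eta_{t,i}\Big).$$

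*Proof.* Drop the index $i$. Lemma 1 gives $\sum\eta_t=\infty$. By (A.1), $\eta_tM_t\le\kappa^{-1}\alpha_t\psi(G_t^*)\to0$. This proves the first claim.

Fix a rational $\epsilon>0$ and choose $K$ with $\mathbb E[G;\,G>K]\le\epsilon$. Starting at $t=2$, apply Lemma 2 with $e_t=\epsilon\eta_{t-1}$ and $s=2/\gamma$ to the three sequences
$$\pm\eta_{t-1}(g_t'-h_t)-2e_t,\qquad \eta_t|g_t''|\,\mathbf 1\{\psi(G_t)\le t^\gamma\}-2e_t .$$
The two conditional hypotheses follow from $\eta_t\le\eta_{t-1}$, $|h_t|\le\mathbb EG$ and $\mathbb E[|g_t''|\mid\mathcal F_{t-1}]\le\epsilon$.

For the moment hypothesis, $e_t$ and the first two sequences are $O(t^{-\gamma})$. For the third, (3.2) gives $\eta_t|g_t|\le\kappa^{-1}\alpha_t\psi(G_t)$. With $Y=\psi(G)^{1/\gamma}$, it suffices to note that
$$\sum_tt^{-2}\,\mathbb E[Y^2;\,Y\le t]\le2\,\mathbb EY<\infty .$$

By (A.1), the indicator equals one eventually. Also $g_t'-h_t$ is bounded, and $\sum_{t=a}^b(\eta_{t-1}-\eta_t)\le\eta_{a-1}\to0$. So as $a\to\infty$, uniformly in $b$,
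$$\max\Big\{\Big|\sum_{t=a}^b\eta_t(g_t'-h_t)\Big|,\ \sum_{t=a}^b\eta_t|g_t''|\Big\}\le2\epsilon\sum_{t=a}^b\eta_t+o(1).$$

It remains to pass from $g$ to $m$. By (B.1), $m_t'-g_t'$ has bounded partial sums, so summation by parts gives $\sum_{t=a}^b\eta_t(m_t'-g_t')=O(\eta_a)$. Summing $\eta_t|m_t''|\le\beta_1\eta_{t-1}|m_{t-1}''|+(1-\beta_1)\eta_t|g_t''|$ gives
$$\sum_{t=a}^b\eta_t|m_t''|\le\sum_{t=a}^b\eta_t|g_t''|+\frac{\beta_1}{1-\beta_1}\eta_{a-1}M_{a-1}.$$
The total error is at most $4\epsilon\sum_{t=a}^b\eta_t+o(1)$, and $\epsilon$ was arbitrary. $\square$

### B.4 PROOF OF LEMMA 4

This lemma is deterministic. It assumes no relation between the step sizes of different coordinates.

**Lemma 4.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and differentiable, and let $\mathcal X=\prod_i[l_i,u_i]$. Let $\theta_{t+1,i}$ be the point of $[l_i,u_i]$ nearest to $\theta_{t,i}-\eta_{t,i}m_{t,i}$, where $\eta_{t,i}\ge0$. If both conclusions of Lemma 3 hold with $h_t=\nabla F(\theta_t)$, then $F(\theta_t)\to F^*$.*

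*Proof.* Choose a limit point $y$ of $(\theta_t)$ with $F(y)=\limsup F(\theta_t)$. Put $h=\nabla F(y)$ and
$$B(x)=F(x)-F(y)-\langle h,x-y\rangle\ge0 .$$
If $B(x)=0$, then $x$ minimizes $B$ on $\mathbb R^d$, so $\nabla F(x)=h$. The gradient of a differentiable convex function is continuous. By compactness, there is $c_0>0$ such that
$$x\in\mathcal X,\ B(x)<c_0\quad\Longrightarrow\quad|\partial_iF(x)-h_i|\le|h_i|/2\ \text{ whenever }h_i\ne0 .$$

Choose $b_k>k$ with $\theta_{b_k}\to y$, $B(\theta_{b_k})<c_0$, and $\sum_{t=k}^{b_k-1}\eta_{t,i}\ge k$ for all $i$. Let $a_k$ be the least $a\in[k,b_k]$ such that $B(\theta_t)<c_0$ throughout $[a,b_k]$.

Suppose $h_i>0$. Uniformly in $j\in[a_k,b_k]$, the second hypothesis gives
$$\sum_{t=j}^{b_k-1}\eta_{t,i}m_{t,i}\ge\frac{h_i}4\sum_{t=j}^{b_k-1}\eta_{t,i}-o(1).$$
Unrolling $\theta_{t+1,i}\le\max(l_i,\theta_{t,i}-\eta_{t,i}m_{t,i})$, we obtain
$$\theta_{b_k,i}\le\max\Big(l_i,\ \theta_{a_k,i}-\frac{h_i}4\sum_{t=a_k}^{b_k-1}\eta_{t,i}\Big)+o(1).\tag{B.2}$$
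The mirror inequality holds when $h_i<0$.

If $a_k=k$ infinitely often, these inequalities force $y_i=l_i$ when $h_i>0$, and $y_i=u_i$ when $h_i<0$. Then $\langle h,x-y\rangle\ge0$ on $\mathcal X$, so $F(y)=F^*$ and we are done.

Otherwise $B(\theta_{a_k-1})\ge c_0$ for all large $k$. Since the steps tend to zero, a limit point $x$ of $(\theta_{a_k})$ has $B(x)\ge c_0$. By (B.2) and its mirror, $h_i(x_i-y_i)\ge0$ for every $i$. Hence $F(x)\ge F(y)+c_0$, contradicting the choice of $y$. $\square$

### B.5 PROOF OF LEMMA 5

**Lemma 5.** *Assume (3.3) and (4.2). There is $c>0$ such that almost surely, for all large powers of two $T$ and with $\rho=T^{-c}$, the following hold.*

*(i) The block $[T,2T)$ splits into $O(\log T)$ steady windows.*

*(ii) Let $[a,b)\subset[T,2T)$ be steady, of length $n$. Let $u\in\mathcal X$ satisfy $F(u)\le F(\theta_t)$ for $a\le t<b$. With $H=\|\theta_a-u\|_a^2+\rho(n+T^\gamma)$,*
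$$\sum_{t=a}^{b-1}\big(F(\theta_t)-F(u)\big)\le H,\qquad\|\theta_b-u\|_a^2\le2H .$$

*Proof.* By (A.1), $G_{2T}^*\le2T$ for large $T$. On the block, each $\eta_{t,i}$ is therefore nonincreasing and lies between constant multiples of $T^{-2}$ and $T^{-\gamma}$. Starting a new window whenever steadiness would fail proves (i).

For (ii), define $\sigma\in(0,\gamma)$ by $1/(\gamma-\sigma)=1/\gamma+\delta$. The function $v^2/\Phi(v)$ is nondecreasing, so (A.1) and (3.2) give, on the block,
$$\eta_{t,i}M_{t,i}^2\le CT^{\gamma-2\sigma},\qquad\|\theta_{t+1}-\theta_t\|_2^2\le\max_j\eta_{t,j}\sum_i\eta_{t,i}m_{t,i}^2\le CT^{-2\sigma}.\tag{B.3}$$
Truncate all gradients at $K=T^{\sigma/4}$, and note that $\mathbb E[G;\,G>K]\le CK^{-\delta}$. Call a quantity *negligible* if its absolute value is at most $CT^{-c}(n+T^\gamma)$, uniformly in the window and in $u\in\mathcal X$. Unmarked sums over $t$ run through $[a,b)$.

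**Small gradients.** Let $\zeta_t=g_t'-\mathbb E[g_t'\mid\mathcal F_{t-1}]$. By Azuma's inequality, each of $\sum_t\zeta_{t,i}$ and $\sum_t\langle\zeta_t,\theta_t\rangle$ has absolute value at most $CK\sqrt{n\log T}$, except with probability $2T^{-4}$. By a union bound and Borel–Cantelli, this holds for all windows when $T$ is large. The bound is negligible, because $\sqrt n\le T^{-\gamma/2}(n+T^\gamma)$.

The truncation bias contributes at most $CK^{-\delta}n$. Summation by parts with (B.1) and (B.3) bounds $|\sum_t\langle m_t'-g_t',\theta_t-u\rangle|$ by $CK(1+nT^{-\sigma})$. Altogether,
$$\sum_t\langle m_t'-h_t,\theta_t-u\rangle\quad\text{is negligible.}\tag{B.4}$$

**Large gradients.** For a power of two $M\in[1,2T]$, let $X_t=\min(G_t/M,1)\mathbf 1\{G_t>K\}$. These are i.i.d. in $[0,1]$, so $\mathbb Ee^{X_t}\le e^{2\mathbb EX_t}$. Hence $\sum_tX_t\le2n\,\mathbb EX_1+4\log T$, except with probability $T^{-4}$. For large $T$ this holds for all windows and all $M$.

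Put $\bar M_i=1+M_{b-1,i}$ and take the least such $M$ with $M\ge M_{b-1,i}$. Since $\sum_t|m_{t,i}''|\le\sum_t|g_{t,i}''|+C\bar M_i$, we get
$$\sum_t|m_{t,i}''|\le CK^{-\delta}n+C\bar M_i\log T.\tag{B.5}$$
On a steady window, (B.3) gives $\eta_{a,i}\bar M_i^2\le CT^{\gamma-2\sigma}$ and $\eta_{a,i}\bar M_i\le C$. Therefore
$$\sum_t\eta_{t,i}m_{t,i}^2\le2\eta_{a,i}K^2n+2\eta_{a,i}\bar M_i\sum_t|m_{t,i}''|\quad\text{is negligible.}\tag{B.6}$$

Let $R=\max_{a\le t\le b}\|\theta_t-u\|_a$, so that $|\theta_{t,i}-u_i|\le\min(C,\sqrt{\eta_{a,i}}\,R)$. By (B.5) and Young's inequality,
$$2\sum_t|\langle m_t'',\theta_t-u\rangle|\le CK^{-\delta}n+CRT^{\gamma/2-\sigma}\log T\le R^2/4+\text{negligible}.\tag{B.7}$$

**Summation.** Nonexpansiveness of the weighted projection gives
$$2\langle m_t,\theta_t-u\rangle\le\|\theta_t-u\|_t^2-\|\theta_{t+1}-u\|_t^2+\sum_i\eta_{t,i}m_{t,i}^2 .$$
Sum this over $[a,b')$, for any $b'\in[a,b]$. By steadiness, the changes of norm cost at most $R^2\sum_i(\eta_{a,i}/\eta_{b-1,i}-1)\le R^2/4$. Convexity, (B.4), (B.6) and (B.7) now give, for a small enough $c$ and large $T$,
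$$2\sum_{t=a}^{b'-1}\big(F(\theta_t)-F(u)\big)+\|\theta_{b'}-u\|_a^2\le H+R^2/2 .$$
The sum is nonnegative, so maximizing over $b'$ yields $R^2\le2H$. Taking $b'=b$ gives both claims. $\square$
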